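# GRAPHICAL LIMITS OF PSEUDOMONOTONE MAPPINGS IN MULTIVALUED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flores-Bazán and López proved an existence theorem for multivalued complementarity problems whose mapping is a graphical limit of pseudomonotone ones. We ask which mappings are such limits. We consider upper semicontinuous mappings with nonempty compact convex values on a solid closed convex cone of $\mathbb R^n$, under a boundary condition that is automatic for continuous functions and on the whole space. Such a mapping is a limit exactly when it has a quasimonotone extension all of whose local Minty solutions are global. In particular, every real-analytic quasimonotone function is a limit. For $n\le 2$ the criterion reduces to proper quasimonotonicity, a condition on three points. For $n\ge3$ no condition on a bounded number of points can replace it: for every $m$ there is a smooth properly quasimonotone function which is not a limit, although near any $m$ points it coincides with one.

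**Mathematics Subject Classification.** 47H05, 49J53, 90C33, 47J20.

*Keywords and phrases.* Multivalued complementarity problem, pseudomonotone mapping, approximable mapping, graphical convergence, Minty solution.

## 1. INTRODUCTION AND NOTATION

Let $K\subseteq\mathbb R^n$ be a closed convex cone with nonempty interior and dual cone $K^*$, the model case being $K=\mathbb R^n_+$. A multifunction $\Phi:K\rightrightarrows\mathbb R^n$ and a vector $q$ define the *multivalued complementarity problem*

$$\text{find } \bar x\in K,\ \bar y\in\Phi(\bar x)\ \text{ with }\ \bar y+q\in K^*,\ \langle \bar y+q,\bar x\rangle=0. \tag{MCP}$$

Its solutions are those of the variational inequality

$$\text{find } \bar x\in K,\ \bar y\in\Phi(\bar x)\ \text{ with }\ \langle \bar y+q,x-\bar x\rangle\ge0\quad\forall x\in K. \tag{MVIP}$$

Flores-Bazán and López [8] studied the behavior of (MCP) on $\mathbb R^n_+$ under graphical convergence. They noticed that pseudomonotonicity of $\Phi+q$, unlike monotonicity, may be lost in the limit ([8], Ex. 6.7). Their existence result for pseudomonotone mappings nevertheless extends to the limits, which they call *approximable* ([8], Def. 6.5 and Th. 6.8(b)). This raises a question which, to our knowledge, has not been studied: *which mappings are approximable by pseudomonotone ones?*

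Our answer has three parts.

- If $\Phi$ is approximable, then $\Phi+q$ has a quasimonotone extension whose local Minty solutions are all global. The converse holds under the boundary condition (B) of Section 2, and the approximating mappings may then be taken strictly pseudomonotone (Theorem 4.1). Condition (B) holds for all continuous functions, and for all mappings if $K=\mathbb R^n$.
- For $n\le2$ such an extension exists if and only if $\Phi+q$ is properly quasimonotone (Theorem 5.4).
- For every $n\ge3$, approximability cannot be tested on a bounded number of points at a time, even for $C^\infty$ functions (Theorem 6.2).

Since pseudomonotonicity is not preserved by sums, neither convolution nor Tikhonov regularization is available. We construct the approximations by solving Minty problems on small balls.

Section 2 collects the definitions. Section 3 treats limits of pseudomonotone mappings and contains the construction on balls (basic lemma). The characterization is proved in Section 4 and applied to particular classes in Section 5. The negative results are in Section 6.

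We write $B(z,\rho)$ and $U(z,\rho)$ for the closed and open Euclidean balls, and $[x,y]$ and $]x,y[$ for the closed and open segments. Further, $\operatorname{co}A$ is the convex hull of $A$, $P_C$ is the projection onto a closed convex set $C$, and $N_K(x)$ is the normal cone to $K$ at $x$. We fix a vector $d$ with $B(d,1)\subseteq K$.

## 2. DEFINITIONS AND PRELIMINARIES

As in [8], $\mathcal X$ denotes the set of *cuscos* on $K$, that is, of upper semicontinuous multifunctions with nonempty compact convex values. Multifunctions are identified with their graphs, and $\Phi^k\xrightarrow{g}\Phi$ means Painlevé–Kuratowski convergence of the graphs [13]. For $T=\Phi+q$, the solution set of (MCP) is denoted by $\mathcal S(T)$.

An *operator on $K$* is any set $G\subseteq K\times\mathbb R^n$. We say that a pair $(x,p)$ is *based at* $x$, and that it *cuts off* the point $y$ if $\langle p,y-x\rangle>0$. Following [6, 11], $G$ is called:

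- *pseudomonotone* if $\langle p,y-x\rangle\ge0$ implies $\langle r,y-x\rangle\ge0$ for all $(x,p),(y,r)\in G$; equivalently, if the same implication holds with both inequalities strict;
- *strictly pseudomonotone* if $\min\{\langle p,y-x\rangle,\langle r,x-y\rangle\}<0$ for all $(x,p),(y,r)\in G$ with $x\ne y$;
- *quasimonotone* if no two pairs of $G$ cut off each other's base points;
- *properly quasimonotone* if, for any $(x^1,p^1),\dots,(x^l,p^l)\in G$, no point of $\operatorname{co}\{x^1,\dots,x^l\}$ is cut off by all these pairs (by Carathéodory's theorem, $l\le n+1$ suffices);
- *cyclically quasimonotone* if $G$ contains no finite cycle of pairs, each cutting off the base point of the next.

A point $y\in K$ is a *Minty solution* of $G$ if no pair of $G$ cuts it off. It is a *local Minty solution* [4] if it has a neighborhood such that no pair of $G$ based there cuts it off. These points form sets $M(G)\subseteq LM(G)$, and $M(G)$ is closed and convex. If $T\in\mathcal X$ is pseudomonotone, then $\mathcal S(T)\subseteq M(T)$.

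**Definition 2.1.** A mapping $\Phi\in\mathcal X$ is *$q$-approximable* if $\Phi^k\xrightarrow{g}\Phi$ for some $\Phi^k\in\mathcal X$ with $\Phi^k+q$ pseudomonotone. An operator $G$ on $K$ is *plateau-free* if it is quasimonotone and $LM(G)=M(G)$.

**Example 2.2.** On $\mathbb R_+$ let $T(x)=\max\{0,|x-2|-1\}$. Then $2\in LM(T)\setminus M(T)$. Adding all the pairs $(x,1)$ gives a plateau-free operator, and $T$ is the limit of the pseudomonotone functions $T+1/k$.

**Proposition 2.3.** *Let $G$ be a quasimonotone operator on $K$.*

(a) *Let $(x,p)\in G$ cut off $y\in K$, and let $z\in\,]x,y[$. Every pair of $G$ that cuts off $z$ and is based close enough to $z$ also cuts off $y$.*

(b) *In the situation of (a), if $G$ is plateau-free, then $y$ is cut off by pairs of $G$ based arbitrarily close to $z$.*

(c) *If $G$ is plateau-free, it is properly quasimonotone.*

(d) *If $G$ is properly quasimonotone, every nonempty compact convex $C\subseteq K$ contains a point cut off by no pair of $G$ based in $C$.*

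*Proof.* (a) The pair $(x,p)$ cuts off every $w$ near $z$. If $(w,r)\in G$ cuts off $z$, the affine function $\langle r,\cdot-w\rangle$ is therefore nonpositive at $x$ and positive at $z$. Hence it is positive at $y$.

(b) We have $z\notin M(G)=LM(G)$, so (a) applies.

(c) Suppose that $y\in\operatorname{co}\{x^i\}$ is cut off by each of the finitely many pairs $(x^i,p^i)\in G$. They also cut off every $w$ near $y$. For $(w,r)\in G$ we get $\langle r,x^i-w\rangle\le0$ for all $i$, so $\langle r,y-w\rangle\le0$. Thus $y\in LM(G)\setminus M(G)$.

(d) By the Knaster–Kuratowski–Mazurkiewicz lemma, the compact sets $\{y\in C:\langle p,y-x\rangle\le0\}$, with $(x,p)\in G$ and $x\in C$, have the finite intersection property. $\square$

The argument for (c) is due to Aussel and Hadjisavvas [4]. Part (d) is well known, and John [10] showed that this solvability property characterizes proper quasimonotonicity.

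We also need two standard facts.

**Proposition 2.4.** *Let $T\in\mathcal X$.*

(a) *If $K$ meets $U(c,\rho)$, there are $y\in Q=K\cap B(c,\rho)$ and $p\in T(y)$ with $\langle p,w-y\rangle\ge0$ for all $w\in Q$. Moreover,*

$$p+\nu=\alpha(c-y),\qquad \alpha\,(\rho-\|c-y\|)=0 \tag{2.1}$$

*for some $\nu\in N_K(y)$ and $\alpha\ge0$. If $\alpha=0$, then $y\in\mathcal S(T)$.*

(b) *Let $C\subseteq K$ be closed and convex with nonempty interior. If $y\in C$ is cut off by no pair of $T$ based in $\operatorname{int}C$, then some $p\in T(y)$ satisfies $\langle p,w-y\rangle\ge0$ for all $w\in C$.*

*Proof.* Part (a) is the multivalued Hartman–Stampacchia theorem together with the sum rule for normal cones.

For (b), let $w\in\operatorname{int}C$ and $0<t\le1$. Every $p\in T(y+t(w-y))$ satisfies $\langle p,w-y\rangle\ge0$. Letting $t\downarrow0$ gives $\max_{p\in T(y)}\langle p,w-y\rangle\ge0$. This inequality extends to all $w\in C$ by continuity, and the minimax theorem concludes the proof. $\square$

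For $T\in\mathcal X$, let $M^\circ(T)$ be the closed set of those points of $K$ that are cut off by no pair of $T$ based in $\operatorname{int}K$. Our boundary condition is

$$[x,y]\subseteq M^\circ(T)\cap\operatorname{bd}K,\quad p\in T(x)\quad\Longrightarrow\quad\langle p,y-x\rangle\le0. \tag{B}$$

**Proposition 2.5.** *A mapping $T\in\mathcal X$ satisfies* (B) *in each of the following cases:*

(a) *the pairs of $T$ based in $\operatorname{int}K$ are dense in $T$, as happens when $T$ is a continuous function or $K=\mathbb R^n$;*

(b) *$\mathcal S(T)$ contains no nondegenerate segment of $\operatorname{bd}K$;*

(c) *$T$ is pseudomonotone.*

*Proof.* In case (a), $M^\circ(T)=M(T)$. Proposition 2.4(b) gives $M^\circ(T)\subseteq\mathcal S(T)$, which settles (b) and (c). $\square$

## 3. PASSAGE TO THE LIMIT AND THE BASIC LEMMA

We first identify the property that survives in the limit.

**Lemma 3.1.** *Let $\Psi^k\in\mathcal X$ be pseudomonotone. The inner limit of their graphs is contained in a plateau-free operator on $K$.*

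*Proof.* Put

$$G_k=\{(x,\lambda p+\nu):(x,p)\in\Psi^k,\ \lambda>0,\ \nu\in N_K(x)\}.$$

If $(x,\lambda p+\nu)$ cuts off a point of $K$, so does $(x,p)$. Hence $G_k$ is quasimonotone and $\mathcal S(\Psi^k)\subseteq M(G_k)$.

By the compactness theorem for set convergence ([13], Th. 4.18), we may pass to a subsequence with $G_k\to G$ and $\mathcal S(\Psi^k)\to S$, where $S$ may be empty. The operator $G$ contains the inner limit in question. Since cutting off is an open condition, $G$ is quasimonotone and $S\subseteq M(G)$.

Let $z\in K\setminus S$. For each small $\rho>0$, the ball $B(z,\rho)$ misses $\mathcal S(\Psi^k)$ for all large $k$. Apply Proposition 2.4(a) to $\Psi^k$ and this ball. The resulting point $y^k$ is not in $\mathcal S(\Psi^k)$, so $\alpha>0$ in (2.1). Therefore $\|z-y^k\|=\rho$ and $(y^k,z-y^k)\in G_k$.

A cluster point of these pairs belongs to $G$, is based at distance $\rho$ from $z$, and cuts off $z$. Thus $z\notin LM(G)$, and $LM(G)\subseteq S\subseteq M(G)$. $\square$

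The next lemma works in the opposite direction.

**Lemma 3.2** (basic lemma). *Let $G$ be plateau-free on $K$, let $C\subseteq K$ be compact and convex with nonempty interior, and let $\varepsilon>0$. There is a continuous function $E:\mathbb R^n\to B(0,1)$ such that:*

(a) *$E(x+\varepsilon p/\|p\|)=p/\|p\|$ whenever $(x,p)\in G$, $x\in\operatorname{int}C$ and $p\neq0$;*

(b) *if $B(z,\varepsilon)\subseteq C$, no pair of $G$ based in $U(z,\varepsilon)$ cuts off $z-\varepsilon E(z)$;*

(c) *$E$ is pseudomonotone;*

(d) *$E$ is the locally uniform limit, as $\delta\downarrow0$, of continuous strictly pseudomonotone functions $E_\delta:\mathbb R^n\to B(0,1)$. For some $\bar x\in C$, they satisfy $E_\delta(z)=(z-\bar x)/\|z-\bar x\|$ when $\|z-\bar x\|\ge1/\delta$.*

*Proof.* *Step 1: an operator on $\mathbb R^n$ with a single local Minty solution.* Let

$$G_1=\{(x,p)\in G:x\in\operatorname{int}C\}\ \cup\ \{(x,x-P_Cx):x\notin C\}.$$

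The pairs of the second kind form a monotone set and cut off no point of $C$. So $G_1$ is quasimonotone, and $Z=M(G_1)$ is nonempty by Proposition 2.3(c),(d).

A point $y\notin C$ is cut off by the pairs based on $]P_Cy,y[$. A point $y\in C\setminus Z$ is cut off by a pair of $G$ based at some $x\in\operatorname{int}C$. As $]x,y[\,\subseteq\operatorname{int}C$, Proposition 2.3(b) shows that $y\notin LM(G_1)$. Thus $LM(G_1)=Z\subseteq C$.

Choose $\bar x\in Z$ and put $H=G_1\cup\{(x,x-\bar x):x\in Z\}$. The added pairs form a monotone set, and no pair of $G_1$ cuts off their base points. So $H$ is quasimonotone. Each $y\in Z\setminus\{\bar x\}$ is cut off by the added pairs based on $]\bar x,y[$. Hence

$$LM(H)=M(H)=\{\bar x\},$$

and $H$ is plateau-free on $\mathbb R^n$.

*Step 2: definition of $E$.* Call $y\in B(z,\varepsilon)$ a *foot* of $z$ if no pair of $H$ based in $U(z,\varepsilon)$ cuts it off. Feet exist by Proposition 2.3(c),(d), and they form a convex set. A foot lying in $U(z,\varepsilon)$ belongs to $LM(H)$, so it equals $\bar x$. Two distinct feet would give an open segment of feet in $U(z,\varepsilon)$. Hence the foot $y(z)$ is unique.

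The map $y(\cdot)$ is locally bounded, and its graph is closed by the definition of a foot. So it is continuous. Put

$$E(z)=\frac{z-y(z)}{\varepsilon}.$$

Then (b) holds. If $(x,p)\in H$ with $p\ne0$, and $z=x+\varepsilon p/\|p\|$, then $(x,p)$ cuts off all of $U(z,\varepsilon)$. By quasimonotonicity $y(z)=x$. Thus the formula in (a) holds for every pair of $H$ with $p\neq0$.

Finally, $y(z)=\bar x$ if $\|z-\bar x\|\le\varepsilon$, and otherwise $y(z)$ lies on the boundary of $B(z,\varepsilon)$. Therefore

$$\|E(z)\|=\min\{1,\|z-\bar x\|/\varepsilon\}. \tag{3.1}$$

*Step 3: the operator $\{(y(z),E(z)):z\in\mathbb R^n\}$ is quasimonotone.* Write $y^i=y(z^i)$ and $u^i=E(z^i)$. Suppose that $(y^1,u^1)$ and $(y^2,u^2)$ cut off each other's base points, and choose $c\in\,]y^1,y^2[$ with $c\ne\bar x$. Both pairs cut off $c$.

Since $c\notin LM(H)$, some $(w,r)\in H$ cuts off $c$, with $w$ so close to $c$ that both pairs $(y^i,u^i)$ cut off $w$. The pair $(w,r)$ must cut off an endpoint of $[y^1,y^2]$, say $y^1$. As $\langle z^1-y^1,w-y^1\rangle>0$, the segment $]w,y^1[$ meets $U(z^1,\varepsilon)$. By Proposition 2.3(b), a pair of $H$ based in $U(z^1,\varepsilon)$ cuts off $y^1$. This contradicts the definition of a foot.

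The operator just considered contains all pairs $(\bar x,u)$ with $\|u\|\le1$. Consequently

$$\langle E(z),y(z)-\bar x\rangle\ge0\qquad\forall z\in\mathbb R^n. \tag{3.2}$$

*Step 4: proof of* (c). Assume $\langle u^1,z^2-z^1\rangle\ge0$. We must prove $\langle u^2,z^2-z^1\rangle\ge0$, and may suppose $u^1\neq u^2$. Since $z^2-z^1=y^2-y^1+\varepsilon(u^2-u^1)$, it suffices to show

$$\langle u^2,y^2-y^1\rangle\ge0,\qquad\|u^2\|\ge\|u^1\|. \tag{3.3}$$

If $y^1=\bar x$, the first inequality is (3.2). The assumption reads $\langle z^1-\bar x,z^2-z^1\rangle\ge0$, so $\|z^2-\bar x\|\ge\|z^1-\bar x\|$. Then (3.1) gives the second inequality.

If $y^1\ne\bar x$, then $\|u^1\|=1$ and

$$\langle u^1,y^2-y^1\rangle\ge\varepsilon\,(1-\langle u^1,u^2\rangle)>0.$$

Step 3 gives the first inequality in (3.3). By (3.2), $y^2\ne\bar x$, so $\|u^2\|=1$.

*Step 5: proof of* (d). Translate so that $\bar x=0$, and put $h(x)=\langle E(x),x\rangle$. By (3.1) and (3.2), $h(x)\ge\varepsilon\|E(x)\|^2>0$ for $x\ne0$. If $\|x-P_Cx\|>\varepsilon$, Step 2 gives $E(x)=(x-P_Cx)/\|x-P_Cx\|$, whence $h(x)\ge\|x-P_Cx\|$. Thus $h(x)\to+\infty$ as $\|x\|\to+\infty$.

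For $0<\|z\|<1/\delta$, set

$$x=\frac z{1-\delta\|z\|},\qquad E_\delta(z)=\frac{E(x)+\delta h(x)\,z/\|z\|}{1+\delta h(x)}.$$

Set also $E_\delta(0)=0$, and $E_\delta(z)=z/\|z\|$ for $\|z\|\ge1/\delta$. Then $E_\delta$ is continuous, has values in $B(0,1)$, and tends to $E$ locally uniformly. Moreover $\langle E_\delta(z),z\rangle>0$ for $z\ne0$.

Let $z\ne z'$ with $\|z'\|\le\|z\|$. If $\|z\|\ge1/\delta$, or if $z'\in[0,z]$, then $\langle E_\delta(z),z'-z\rangle<0$. In the remaining case, $z$ and $z'$ are nonzero points of $U(0,1/\delta)$ on different rays. With $x'=z'/(1-\delta\|z'\|)$, expanding both sides shows that

$$(1+\delta h(x))\langle E_\delta(z),z'-z\rangle=(1-\delta\|z'\|)\langle E(x),x'-x\rangle-\delta h(x)\Big(\|z'\|-\frac{\langle z,z'\rangle}{\|z\|}\Big).$$

The subtracted term is positive, and the same is true with $z$ and $z'$ interchanged. By (c), one of $\langle E(x),x'-x\rangle$ and $\langle E(x'),x-x'\rangle$ is nonpositive. Hence $E_\delta$ is strictly pseudomonotone. $\square$

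**Remark 3.3.** The map $y(\cdot)$ plays the role of Minty's resolvent [12], and $E$ that of the Yosida approximation. For functions, minimization over balls of fixed radius appears as a regularization of quasiconvex functions in [7] and as the ball-proximal operator in [9]. In our setting there are no level sets, and Step 3 takes the place of their being nested.

## 4. THE MAIN APPROXIMATION THEOREM

**Theorem 4.1.** *Let $\Phi\in\mathcal X$, $q\in\mathbb R^n$ and $T=\Phi+q$. Among the assertions*

(a) *$\Phi$ is $q$-approximable;*

(b) *for every finite $D\subseteq T$ and every $\gamma>0$, the graph of some pseudomonotone $\Psi\in\mathcal X$ passes within $\gamma$ of each pair of $D$;*

(c) *$T$ is contained in a plateau-free operator on $K$;*

(d) *$\Psi^k\xrightarrow{g}T$ for some strictly pseudomonotone $\Psi^k\in\mathcal X$, each single-valued outside a finite set and with $\mathcal S(\Psi^k)$ a singleton;*

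*one always has* (d) $\Rightarrow$ (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *If $T$ satisfies* (B), *the four assertions are equivalent.*

*If the pairs of $T$ based in $\operatorname{int}K$ are dense in $T$, the $\Psi^k$ in* (d) *may be taken to be continuous functions. If $T$ is itself a continuous function, the convergence may in addition be taken uniform on bounded sets.*

*Proof.* The implications (d) $\Rightarrow$ (a) $\Rightarrow$ (b) are immediate.

(b) $\Rightarrow$ (c): Apply (b), with $\gamma=1/k$, to the first $k$ terms of a dense sequence in $T$. Then use Lemma 3.1.

(c) $\Rightarrow$ (d), under (B): Let $G\supseteq T$ be plateau-free. We construct first the directions of $\Psi^k$ and then their lengths.

*Step 1: directions.* Let $E^k$ be given by the basic lemma for $\varepsilon=1/k$ and $C_k=K\cap B(0,k+\|d\|+1)$. Let $L_k$ bound the norms of the elements of $T(C_k)$. For $x\in K$ put $A^k(x)=E^k_\delta(x+d/k)$, with $\delta=\delta_k$ so small that

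$$(1+L_k)\,\|A^k(x)-E^k(x+d/k)\|<1/k\qquad\text{for } x\in K,\ \|x\|\le k.$$

The function $A^k$ is continuous and strictly pseudomonotone. It has two further properties.

(P1) *If $(w,r)\in G$, $w\in\operatorname{int}K$ and $r\ne0$, then $A^k(w^k)\to r/\|r\|$ for some $w^k\to w$.*

Indeed, take $w^k=w+(r/\|r\|-d)/k$ for large $k$, and use (a) of the basic lemma.

(P2) *If $x\in K$ and $\|x\|\le k$, there are $(y,p)\in T$ and $\lambda>0$ with $\|y-x\|\le(\|d\|+1)/k$ and $\|\lambda A^k(x)-p\|<1/k$.*

To see this, let $z=x+d/k$ and $y=z-E^k(z)/k$. We have $B(z,1/k)\subseteq C_k$. By (b) of the basic lemma and Proposition 2.4(b), $y$ minimizes $\langle p,\cdot\rangle$ on this ball for some $p\in T(y)$. Hence $p=\|p\|E^k(z)$, and any $\lambda$ slightly larger than $\|p\|$ will do.

For large $\|x\|$ we have $\langle A^k(x),x\rangle>0$. Proposition 2.4(a), applied to a large ball centered at $0$, therefore gives a point $s^k\in\mathcal S(A^k)$. It is unique by strict pseudomonotonicity. Define

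$$\hat A^k(x)=\{\lambda A^k(x)+\nu:\lambda>0,\ \nu\in N_K(x)\}\quad(x\ne s^k),\qquad \hat A^k(s^k)=\mathbb R^n.$$

This operator has convex values and is strictly pseudomonotone. Indeed, if $y\in K$ and $\langle A^k(x),y-x\rangle<0$, then $x\ne s^k$ and $\langle p,y-x\rangle<0$ for all $p\in\hat A^k(x)$.

*Step 2: every $(x,p)\in T$ is a limit of pairs $(x^k,p^k)\in\hat A^k$.* If $p\in N_K(x)$, take $(x,p+A^k(x)/k)$.

Otherwise $K$ meets $U(c,\|p\|)$, where $c=x+p$. Apply Proposition 2.4(a) to $A^k$ and $Q=K\cap B(c,\|p\|)$, and call the resulting point $y^k$. Then $(y^k,c-y^k)\in\hat A^k$: this follows from (2.1) if $\alpha>0$, while $y^k=s^k$ if $\alpha=0$. It remains to show that $y^k\to x$.

Suppose that $y\ne x$ is a cluster point of $\{y^k\}$. Since $y\in Q$, the pair $(x,p)$ cuts off $y$, and $]x,y[\,\subseteq U(c,\|p\|)$. We claim that $y$ is cut off by a pair $(w,r)\in G$ with $w\in\operatorname{int}Q$.

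If $]x,y[$ meets $\operatorname{int}K$, the claim follows from Proposition 2.3(b). Otherwise $[x,y]\subseteq\operatorname{bd}K$. By (B) and the closedness of $M^\circ(T)$, some $z\in\,]x,y[$ is cut off by a pair of $T$ based at a point $x'\in\operatorname{int}K$. Apply Proposition 2.3(b) along $]x',z[\,\subseteq\operatorname{int}K$. It gives pairs of $G$ that cut off $z$ and are based in $\operatorname{int}K$, arbitrarily close to $z$. Those close enough to $z$ cut off $y$, by Proposition 2.3(a). This proves the claim.

Let $w^k\to w$ be as in (P1). For infinitely many $k$ we have $w^k\in Q$ and $\langle A^k(w^k),y^k-w^k\rangle>0$. But $\langle A^k(y^k),w^k-y^k\rangle\ge0$ by the choice of $y^k$. This contradicts the pseudomonotonicity of $A^k$.

*Step 3: lengths.* Step 2 and a diagonal argument give finite sets $D_k\subseteq\hat A^k$ and numbers $\eta_k\to0$ such that $T\subseteq\liminf D_k$ and every pair of $D_k$ is at distance less than $\eta_k$ from $T$. We may assume $\eta_k>(\|d\|+1)/k$. Put

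$$T_k(x)=\operatorname{co}T\big(K\cap U(x,\eta_k)\big)+U(0,\eta_k).$$

The graph of $T_k$ is open in $K\times\mathbb R^n$ and contains $D_k$. Since $T$ is upper semicontinuous with compact convex values, the outer limit of these graphs is contained in $T$.

Let $\Lambda_k(x)=\{\lambda>0:\lambda A^k(x)\in T_k(x)\}$ if $\|x\|\le k$, and $\Lambda_k(x)=\,]0,+\infty[$ otherwise. These sets are intervals, and they are nonempty by (P2). For each $\lambda$, the set $\{x:\lambda\in\Lambda_k(x)\}$ is open in $K$. As in Cellina's approximate selection theorem [3], a partition of unity yields a continuous selection $\lambda_k$ of $\Lambda_k$. Define

$$\Psi^k(x)=\operatorname{co}\big(\{\lambda_k(x)A^k(x)\}\cup\{p:(x,p)\in D_k\}\big).$$

This is a cusco, single-valued outside a finite set. It is contained in $\hat A^k$, so it is strictly pseudomonotone, and $\mathcal S(\Psi^k)=\{s^k\}$. Finally, $D_k\subseteq\Psi^k$, and $\Psi^k(x)\subseteq T_k(x)$ for $\|x\|\le k$. Hence $\Psi^k\xrightarrow{g}T$, which proves (d).

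*Step 4: continuous approximations.* Suppose that the pairs of $T$ based in $\operatorname{int}K$ are dense in $T$. By (P1), we may take $D_k$ to consist of pairs $(x,\lambda A^k(x))$ with $\lambda>0$; pairs with $p=0$ are approximated by taking $\lambda$ small. After a slight move, their base points are distinct. The partition of unity can then be chosen so that $\lambda_k$ takes the prescribed values at these points, and $\Psi^k=\lambda_kA^k$ is a continuous function.

If $T$ is a continuous function, the inclusion $\Psi^k(x)\in T_k(x)$ for $\|x\|\le k$ gives uniform convergence on bounded sets. $\square$

**Remark 4.2.** To verify (b), only directions matter. It suffices to find, for each $\gamma>0$, a continuous pseudomonotone function $E$ on $K$ with this property: for each $(x,p)\in D$ with $p\ne0$, $E$ equals a positive multiple of $p$ at some point of $K\cap U(x,\gamma)$. One then multiplies $E$ by a positive continuous function with prescribed values at finitely many distinct points, as in Step 4.

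**Remark 4.3.** Let $K=\mathbb R^n_+$, and let $T$ satisfy (B) and (c). Assume, as in [8], Theorem 6.8(b), that no nonzero $v\ge0$ satisfies $\langle p,v\rangle\le0$ for all $p\in T(K)$. By Theorems 6.3 and 6.4 of [8], the unique solutions $s^k$ of the approximating problems are bounded, and their cluster points solve (MCP).

## 5. CLASSES OF APPROXIMABLE MAPPINGS

For a continuous quasimonotone function, approximability can fail only if the function vanishes on an open set.

**Corollary 5.1.** *Let $T:K\to\mathbb R^n$ be continuous and quasimonotone. If $T^{-1}(0)$ has empty interior, or if $T$ is real-analytic on $\operatorname{int}K$, then $T$ is the limit, uniformly on bounded sets, of continuous strictly pseudomonotone functions.*

*Proof.* By Theorem 4.1 and Proposition 2.5(a), it suffices to show that $T$ is plateau-free. This is clear if $T=0$, so in both cases we may assume that $T^{-1}(0)$ has empty interior.

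Let $y\in K\setminus M(T)$. There is an open ball $W\subseteq\operatorname{int}K$ with $\langle T(w),y-w\rangle>0$ for all $w\in W$. For each $t\in\,]0,1[$, choose $w\in W$ such that $z=y+t(w-y)$ is not a zero of $T$.

For all $w'$ near $w$, the pair $(w',T(w'))$ cuts off $z$, so $\langle T(z),w'-z\rangle\le0$. As $T(z)\ne0$, the inequality is strict at $w'=w$. Hence $(z,T(z))$ cuts off $y$. Letting $t\downarrow0$ shows that $y\notin LM(T)$. $\square$

The mapping $T(x)=(x_2,0)$ on $\mathbb R^2_+$ from [8], Example 6.7, is a particular case.

The following lemma is a form of Afriat's construction [1].

**Lemma 5.2.** *Let $B_1,\dots,B_l\subseteq\mathbb R^n$ be nonempty compact sets. Suppose that $\langle p^j,x'-x\rangle<0$ whenever $x\in B_j$, $x'\in B_i$ and $i<j$. Then there is a convex $C^\infty$ function $f$ whose gradient is, on each $B_j$, a constant positive multiple of $p^j$.*

*Proof.* Define successively $g_j=c_j+\lambda_j\big(\langle p^j,\cdot\rangle-\min_{B_j}\langle p^j,\cdot\rangle\big)$. First choose $c_j>\max_{B_j}g_i$ for all $i<j$. Then choose $\lambda_j>0$ so large that $g_j<g_i$ on $B_i$ for all $i<j$. The convex function $\max_jg_j$ equals $g_j$ on a neighborhood of $B_j$. Convolve it with a mollifier of small support. $\square$

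**Corollary 5.3.** *Let $\Phi\in\mathcal X$ and $T=\Phi+q$.*

(a) *If $\Phi$ is $q$-approximable, then $T$ is properly quasimonotone.*

(b) *If $T$ is cyclically quasimonotone and satisfies* (B), *then $\Phi$ is $q$-approximable.*

*Proof.* (a) Combine Theorem 4.1 and Proposition 2.3(c).

(b) Any $l$ pairs $(x^j,p^j)\in T$ with $p^j\ne0$ can be ordered so that $\langle p^j,x^i-x^j\rangle\le0$ for $i<j$. For small $t>0$, the points $x^j+t^{l-j+1}p^j+\sqrt t\,d$ lie in $K$ and satisfy these inequalities strictly. Apply Lemma 5.2 to these points, and then Remark 4.2 and Theorem 4.1. $\square$

With $K=\mathbb R^n$, part (b) covers the Clarke subdifferentials of locally Lipschitz quasiconvex functions, which are cyclically quasimonotone [6]. In the plane, the necessary condition (a) is sufficient under (B).

**Theorem 5.4.** *Let $n\le2$, $\Phi\in\mathcal X$ and $T=\Phi+q$. Then $T$ is contained in a plateau-free operator on $K$ if and only if it is properly quasimonotone. Hence, under* (B), *$\Phi$ is $q$-approximable if and only if*

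$$\min_{i=1,2,3}\langle p^i,y-x^i\rangle\le0\qquad\text{for all }(x^i,p^i)\in T,\quad y\in\operatorname{co}\{x^1,x^2,x^3\}.$$

*Proof.* Necessity is Proposition 2.3(c). Conversely, let $T$ be properly quasimonotone. We verify (b) of Theorem 4.1.

A finite $D\subseteq T$ has a Minty solution by Proposition 2.3(d). We regard $D$ as an operator on $\mathbb R^n$ and temporarily move this solution to the origin. By Zorn's lemma, there is an operator $G\supseteq D$ that is maximal among the quasimonotone operators on $\mathbb R^n$ with $0\in M(G)$.

*Every $y\ne0$ carries a pair $(y,r)\in G$ with $r\ne0$.* Let $L$ be the set of base points of the pairs of $G$ that cut off $y$. Suppose that $y\in\operatorname{co}(L\cup\{0\})$. Since $n\le2$, Carathéodory's theorem with one prescribed vertex gives $y\in\operatorname{co}\{0,x^1,x^2\}$, where $(x^1,p^1),(x^2,p^2)\in G$ cut off $y$.

The function $\langle p^1,\cdot-x^1\rangle$ is nonpositive at $0$ and $x^1$ and positive at $y$, so it is positive at $x^2$. In the same way $(x^2,p^2)$ cuts off $x^1$, which is impossible. Thus $y\notin\operatorname{co}(L\cup\{0\})$, and some $r\ne0$ satisfies $\langle r,x-y\rangle\le0$ for all $x\in L\cup\{0\}$. By maximality, $(y,r)\in G$.

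*We have $LM(G)=\{0\}$.* Suppose that $0\ne z\in LM(G)$. Assume first that some $(w,p)\in G$ with $w\notin\mathbb Rz$ cuts off $z$. Take $y$ in the interior of the triangle $\operatorname{co}\{0,z,w\}$, so close to $z$ that $(w,p)$ cuts off $y$ and no pair based at $y$ cuts off $z$. Then a pair $(y,r)\in G$ cuts off none of the three vertices, which forces $r=0$. This contradicts what was just proved. So all pairs cutting off $z$ are based on the line $\mathbb Rz$.

Now let $y\in\,]0,z[$. A pair $(w,p)\in G$ that cuts off $y$ does not cut off $0$, so it satisfies $\langle p,z\rangle>0$ and cuts off $z$. Hence $w\in\mathbb Rz$ and $\langle z,w-y\rangle<0$. By maximality, the pair $(y,z)$ belongs to $G$. It cuts off $z$, and $y$ may be arbitrarily close to $z$, a contradiction.

Thus, in the original coordinates, $D$ lies in a plateau-free operator on $\mathbb R^n$. Apply the basic lemma, with $\mathbb R^n$ in place of $K$ and with $C$ a large ball. For $(x,p)\in D$ with $p\ne0$, the pseudomonotone function $E(\cdot-\varepsilon d)$ takes the value $p/\|p\|$ at $x+\varepsilon(d+p/\|p\|)\in K$. Remark 4.2 and Theorem 4.1 complete the proof. $\square$

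**Remark 5.5.** Quasimonotonicity alone does not suffice in the plane. Take a triangle $a^0,a^1,a^2$ in $\operatorname{int}K$ and vectors $p^j$ with $\langle p^j,a^{j+1}-a^j\rangle=2$ and $\langle p^j,a^{j-1}-a^j\rangle=-1$, indices modulo $3$. If $\beta_j\ge0$ are narrow bump functions at $a^j$, then $\sum_j\beta_jp^j$ is quasimonotone. However, its three pairs based at the vertices all cut off the barycenter.

The special role of the plane recalls Rose's theorem that the weak and strong axioms of revealed preference coincide for two goods [14]. For maximal quasimonotone extensions in general, see [5].

## 6. FAILURE OF FINITE-POINT CRITERIA IN HIGHER DIMENSIONS

Quasimonotonicity involves two points and proper quasimonotonicity involves $n+1$. We now show that no bounded number suffices for approximability when $n\ge3$. The reason is that pseudomonotonicity carries information along chains of any length.

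Let $m\ge2$ and $t\in\,]0,1[$. Given pairs $(a^j,p^j)$, $0\le j\le m$, put $\ell_j(x)=\langle p^j,x-a^j\rangle$, and define for $1\le j\le m-1$

$$w^1=a^0,\quad w^{j+1}=(1-t^2)a^j+t^2w^j;\qquad y^m=a^m,\quad y^j=(1-t)w^{j+1}+t\,y^{j+1}. \tag{6.1}$$

**Lemma 6.1.** *Suppose that*

$$\ell_0(y^1)>0,\qquad\ell_j(y^j)>0\quad(1\le j\le m-1),\qquad\ell_m(w^m)>0. \tag{6.2}$$

*Then no pseudomonotone multifunction with nonempty values on $\operatorname{co}\{a^0,\dots,a^m\}$ contains all the pairs $(a^j,p^j)$.*

*Proof.* Let $\Psi$ be such a multifunction. We prove by induction on $j$ that

$$\langle r,y^j-w^j\rangle>0\qquad\forall r\in\Psi(y^j). \tag{6.3}$$

For $j=1$, this follows from $\ell_0(y^1)>0$ and pseudomonotonicity.

Assume (6.3) for some $j<m$, and pick $r\in\Psi(y^j)$. From $\ell_j(y^j)>0$ we get $\langle r,y^j-a^j\rangle>0$. Together with (6.3), this gives $\langle r,y^j-w^{j+1}\rangle>0$. Both $y^j-w^{j+1}$ and $y^{j+1}-y^j$ are positive multiples of $y^{j+1}-w^{j+1}$. Hence $(y^j,r)$ cuts off $y^{j+1}$, and pseudomonotonicity yields (6.3) for $j+1$.

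For $j=m$ and $r=p^m$, (6.3) says that $\ell_m(w^m)<0$, a contradiction. $\square$

**Theorem 6.2.** *Let $n\ge3$, $q\in\mathbb R^n$ and $m\ge n+1$. There is a $C^\infty$ function $\Phi:K\to\mathbb R^n$ such that:*

(a) *$\Phi$ is not $q$-approximable;*

(b) *for any $m$ points of $K$, some $q$-approximable $C^\infty$ function coincides with $\Phi$ on a neighborhood of these points;*

(c) *$\Phi+q$ is properly quasimonotone.*

*Proof.* We may take $q=0$. In $\mathbb R^3\times\{0\}\subseteq\mathbb R^n$, put

$$a^0=(0,0,1),\qquad a^j=(j,j^2,0)\quad(1\le j\le m-1),\qquad a^m=(m,m^2,t^{2m}),$$

$$p^j=(2j+\tfrac32,-1,0)\quad(0\le j\le m-1),\qquad p^m=(0,0,1).$$

For $j<m$ we have $\ell_j(a^i)=(i-j)\big(\tfrac32-(i-j)\big)$, while $\ell_m(x)=x_3-t^{2m}$. With indices modulo $m+1$, it follows that

$$\ell_j(a^{j+1})>0,\qquad\ell_j(a^i)<0\quad\text{for } i\ne j,\ j+1. \tag{6.4}$$

As $t\downarrow0$, (6.1) gives $w^{j+1}=a^j+O(t^2)$ and $y^j=(1-t)a^j+ta^{j+1}+O(t^2)$ for $1\le j\le m-1$. The third coordinate of $w^m$ is exactly $t^{2m-2}$. Thus

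$$\ell_0(y^1)=\tfrac12+O(t),\qquad \ell_j(y^j)=\tfrac t2+O(t^2),\qquad \ell_m(w^m)=t^{2m-2}-t^{2m}.$$

Fix $t$ so small that (6.2) holds.

Translate all the $a^j$ by one vector so that they lie in $\operatorname{int}K$; this affects neither (6.2) nor (6.4). Choose disjoint closed balls $B_j\subseteq K$ centered at $a^j$, so small that $\langle p^j,x'-x\rangle<0$ for $x\in B_j$, $x'\in B_i$ and $i\ne j,j+1$. Let $\beta_j\ge0$ be smooth and supported in $B_j$, with $\beta_j(a^j)=1$. Define

$$\Phi=\sum_{j=0}^m\beta_j\,p^j,\qquad \Phi_i=\Phi-\beta_i\,p^i.$$

(a) For fixed $t$, (6.2) consists of finitely many strict inequalities that depend continuously on the pairs $(a^j,p^j)\in\Phi$. If $\Psi^k\xrightarrow{g}\Phi$, then for large $k$ the graph of $\Psi^k$ contains pairs satisfying (6.2). By Lemma 6.1, $\Psi^k$ is not pseudomonotone.

(b) Fix $i$. In the order $i+1,\dots,m,0,\dots,i-1$, the remaining balls satisfy the hypothesis of Lemma 5.2. Hence $\Phi_i=\theta\nabla f$, with $f$ smooth and convex and $\theta\ge0$ smooth. The functions $(\theta+1/k)\nabla f$ are pseudomonotone and converge to $\Phi_i$ locally uniformly. So $\Phi_i$ is approximable.

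Any $m$ points avoid one of the $m+1$ balls, say $B_i$, and $\Phi=\Phi_i$ outside $B_i$.

(c) Proper quasimonotonicity involves at most $n+1\le m$ pairs at a time. It therefore follows from (b) and Corollary 5.3(a). $\square$

By Corollary 5.1, no such example can be real-analytic. By Theorem 5.4, none exists in the plane.

The same configuration has a consequence in consumer theory. A *demand function* for three goods is a map $\xi:\mathbb R^3_{++}\to\mathbb R^3_+$ with $\langle\pi,\xi(\pi)\rangle=1$ for all prices $\pi$. The weak axiom of revealed preference implies

$$\langle\pi',\xi(\pi)\rangle\le1\quad\Longrightarrow\quad\langle\pi,\xi(\pi')\rangle\ge1,$$

which says that $-\xi$ is pseudomonotone.

**Corollary 6.3.** *For every $m\ge4$ there are $m+1$ observations of prices and bundles of three goods with no revealed preference cycle of length at most $m$, which are generated by no demand function satisfying the weak axiom.*

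*Proof.* Use the pairs $(a^j,p^j)$ above, with $n=3$. Each $p^j$ has positive inner product with $(1,0,1)$. So there is an invertible matrix $V$, with columns close to $-(1,0,1)$, such that all the vectors $-V^{\top}p^j$ are strictly positive.

Put $\pi^j=V^{-1}a^j+c$, with $c$ chosen to make all prices positive. Put $\xi^j=-\gamma_jV^{\top}p^j$, with $\gamma_j>0$ chosen so that $\langle\pi^j,\xi^j\rangle=1$. Then $1-\langle\pi^i,\xi^j\rangle=\gamma_j\ell_j(a^i)$. By (6.4), the direct revealed preference relation between distinct observations is a single cycle of length $m+1$. The pairs $(\pi^j,-\xi^j)$ satisfy (6.2), so Lemma 6.1 applies. $\square$

**Remark 6.4.** Shafer [15] showed that a demand function may be free of short cycles and still have long ones. Aguiar, Hjertstrand, Serrano and Evren [2] show that data obeying the weak axiom may admit no prediction at a new budget, and they use the absence of cycles of bounded length to restore predictions. Corollary 6.3 shows that no bound of this kind, independent of the number of observations, guarantees predictions on all budgets that are also consistent with one another.

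**Remark 6.5.** Two points are left open. We do not know whether (B) can be removed from the implication (c) $\Rightarrow$ (a) of Theorem 4.1. By Proposition 2.5, this concerns only multivalued mappings whose solution set contains a boundary segment. We also do not know whether the continuous approximations in Theorem 4.1 can always be taken smooth.

## REFERENCES

[1] S.N. Afriat, The construction of utility functions from expenditure data. *Internat. Econom. Rev.* **8** (1967) 67–77.

[2] V.H. Aguiar, P. Hjertstrand, R. Serrano and Ö. Evren, A rationalization of the weak axiom of revealed preference. arXiv:1906.00296, version of November 2025.

[3] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, Berlin (1984).

[4] D. Aussel and N. Hadjisavvas, On quasimonotone variational inequalities. *J. Optim. Theory Appl.* **121** (2004) 445–450.

[5] O. Bueno and J. Cotrina, On maximality of quasimonotone operators. arXiv:1609.09369.

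[6] A. Daniilidis and N. Hadjisavvas, On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity. *J. Math. Anal. Appl.* **237** (1999) 30–42.

[7] A. Daniilidis and D. Salas, Steepest geometric descent for regularized quasiconvex functions. *Set-Valued Var. Anal.* **32** (2024).

[8] F. Flores-Bazán and R. López, Asymptotic analysis, existence and sensitivity results for a class of multivalued complementarity problems. *ESAIM Control Optim. Calc. Var.* **12** (2006) 271–293.

[9] K. Gruntkowska, H. Li, A. Rane and P. Richtárik, The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002.

[10] R. John, A note on Minty variational inequalities and generalized monotonicity, in *Generalized Convexity and Generalized Monotonicity*, Lecture Notes in Econom. and Math. Systems **502**. Springer, Berlin (2001) 240–246.

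[11] S. Karamardian and S. Schaible, Seven kinds of monotone maps. *J. Optim. Theory Appl.* **66** (1990) 37–46.

[12] G.J. Minty, Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962) 341–346.

[13] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*. Springer, Berlin (1998).

[14] H. Rose, Consistency of preference: the two-commodity case. *Rev. Econom. Stud.* **25** (1958) 124–125.

[15] W.J. Shafer, Revealed preference cycles and the Slutsky matrix. *J. Econom. Theory* **16** (1977) 293–309.
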